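# Ranking Densities under Model Ambiguity via Aggregate Similarity: a Logarithmic Approximation Factor and Its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case-based prediction ranks competing models by adding up, over the observations, a similarity score between model and observation. This paper determines how accurate such a ranking can be when every model may be wrong. The distance of a model from the truth is its largest error in evaluating a given class of payoffs with values in $[0,1]$. For any such class and any list of $J\ge2$ fully specified models, a linear program produces scores, tailored to the list, with the following property: if one model has at least the expected score of another, it is at most $1+6\log J$ times as far from the truth. For the total variation, Kolmogorov and Wasserstein distances, the order $\log J$ is optimal in the worst case over lists. The lower bound covers every complete and transitive rule that obeys the combination axiom of Gilboa and Schmeidler, additive or not, even when only the first-ranked model matters. I also give finite sample bounds for i.i.d. data. The main tool is an extension to directed networks of the localization inequality for electrical flows.

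## 1 Introduction

> "The $L_1$ and $L_\infty$ metrics are shown to allow no effective scoring rules."
> (Nau, 1985, abstract)

An econometrician who holds several doubtful models usually compares them by giving each a score at every observation and summing. Likelihood, minimum contrast estimation and the evaluation of density forecasts all work in this way. Gilboa and Schmeidler (2003) trace the practice to a combination axiom: a conclusion supported by two separate databases should be supported by their union.

D'Amico (2003) builds on this axiom a method for density estimation under model ambiguity. She ranks the candidates by their aggregate similarity to a pilot nonparametric estimate, and hands the resulting density to an expected utility maximizer. Her similarity comes from the Kullback-Leibler divergence, and she notes that other distances could be used. The choice matters. A decision maker is harmed by errors in expected payoffs, whereas the logarithmic score can reject an almost perfect model because of one event of negligible probability. This raises a question that is basic to her program. If none of the models is true, can a ranking by aggregate similarity be trusted to favor those that are close to the truth in the sense relevant for decisions?

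I show that it can, up to a factor logarithmic in the number $J$ of models, and that in general the logarithm is unavoidable. Theorem 1 constructs additive scores with approximation factor $1+6\log J$ for every finite list of models and every distance generated by payoffs in $[0,1]$. It needs no smoothness, tail condition or bound on likelihood ratios, and the factor does not depend on the sample space. The scores do depend on the list. Theorem 2 gives a matching worst-case lower bound, up to a constant, for the total variation, Kolmogorov and Wasserstein distances. It assumes only that the ranking is complete and transitive and obeys the combination axiom.

Three strands of literature are related to this work. The first concerns scoring rules. Friedman (1983) calls a rule effective for a metric if its expected score decreases with the distance from the truth, and shows that the quadratic and spherical rules are effective for suitable metrics. Nau (1985) proves the impossibility quoted above, and Fissler and Ziegel (2019) study related properties of point forecasts. Diebold, Gunther and Tay (1998) observe that users need not agree on the ranking of two incorrect densities. These results concern exact agreement between rankings. To my knowledge, the best attainable approximate agreement had not been determined.

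The second strand is density selection in total variation. The minimum distance estimate of Yatracos (1985) and Devroye and Lugosi (2001) has factor 3, which is optimal for selection (Bousquet, Kane and Moran, 2019). Its criterion is a maximum over many sample averages, and it does not obey the combination axiom in general. Among likelihood-based methods, that of Gopi et al. (2020) has error of order $\sqrt{\varepsilon\log J}$, apart from sampling error, when the best model is at distance $\varepsilon$; see the account in Kamath et al. (2025). Theorem 1 replaces this by its square, $\varepsilon\log J$. In robust statistics, M-estimators are minimax in Huber's (1964) scalar location problem and deteriorate as the dimension grows (Maronna, 1976). The obstruction found here appears already with two location parameters.

The third strand supplies the main tool. Schild, Rao and Srivastava (2018) prove that electrical flows on an undirected graph with $J$ vertices are localized, with a bound of order $\log^2J$. Gurel-Gurevich, Nachmias and Sachdeva (2026) obtain the optimal order $\log J$. I show that the design of scores is dual to a localization problem on a *directed* graph, and I adapt the heat kernel and entropy method of the latter paper to that setting.

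Section 2 describes the ranking problem and Section 3 the scores. Section 4 states the two main theorems. Section 5 treats finite samples, Section 6 draws the consequence for asset allocation, and Section 7 concludes. The theorems are proved in the Appendix.

## 2 Description of the ranking problem

Let $f_1,\dots,f_J$ be the candidate laws on a measurable space $\mathcal X$, and let $g$ be the true law. I use the same letter for a law and its density, and write $q(u)=\int u\,dq$. Logarithms are natural.

A class $\mathcal U$ of payoff functions defines the distance

$$d(q,q')=\sup_{u\in\mathcal U}|q(u)-q'(u)|,\qquad d_{jk}=d(f_j,f_k).\tag{1}$$

All measurable payoffs with values in $[0,1]$ give total variation. On $\mathcal X=[0,1]$, the nondecreasing ones give the Kolmogorov distance and the 1-Lipschitz ones give the Wasserstein distance.

A *database* is a finite nonempty multiset of observations. A *case-based rule* assigns to each database $D$ a relation $\succeq_D$ on the models, subject to two axioms.

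**Order.** The relation $\succeq_D$ is complete and transitive.

**Combination.** If $j\succeq_D k$ and $j\succeq_{D'}k$, then $j\succeq_{D+D'}k$, where $D+D'$ is the pooled database. The conclusion is strict if either premise is strict.

The selected model is the highest ranked one, with ties resolved in favor of the smallest index. Its index, for a sample of size $n$, is denoted $\hat\jmath_n$.

The leading examples are *additive* rules. Given score functions $w_j:\mathcal X\to\mathbb R$, they rank the models by the aggregate similarity

$$W_j=\sum_{i=1}^n w_j(X_i).\tag{2}$$

One may also rank by $q(w_j)$, where $q$ is a pilot estimate. The choice $w_j=\log f_j$ then gives the ranking by Kullback-Leibler divergence from the pilot. Gilboa and Schmeidler derive (2) from Order, Combination, an Archimedean axiom and a diversity axiom. The last two are not imposed here.

## 3 Description of the selection method

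For each pair of models, choose a payoff $u\in\mathcal U$ with $|f_j(u)-f_k(u)|\ge0.9\,d_{jk}$. For total variation the indicator of $\{f_j>f_k\}$ will do. List these payoffs as $u_1,\dots,u_m$, where $m\le J(J-1)/2$, and put

$$z_j=(f_j(u_1),\dots,f_j(u_m)).$$

Next, find numbers $b_j$ and vectors $\beta_j\in\mathbb R^m$ such that

$$b_j-b_k+\langle\beta_j-\beta_k,z_j\rangle\ \ge\ 1+\frac{d_{jk}}{6\log J}\,\|\beta_j-\beta_k\|_1\qquad\text{for all }j\ne k.\tag{3}$$

With auxiliary variables for the absolute values, (3) is a linear program of size polynomial in $J$. It does not involve the data. The scores are

$$w_j(x)=b_j+\sum_{s=1}^m\beta_{js}u_s(x).\tag{4}$$

Condition (3) asks model $j$ to beat model $k$ throughout a ball around $f_j$ whose radius is proportional to $d_{jk}$. For one pair this is easy. The difficulty is that all the pairwise tests must be differences of only $J$ functions.

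## 4 The optimal approximation factor

The assumptions are the following.

**A1:** $\mathcal U$ is a nonempty class of measurable functions from $\mathcal X$ to $[0,1]$.

**A2:** The $J\ge2$ models are fixed, and $d_{jk}>0$ for $j\ne k$.

**A3:** The observations $X_1,X_2,\dots$ are i.i.d. with law $g$.

The positivity in A2 is harmless, since models at distance zero can be given the same score. Nothing is assumed about $g$.

### 4.1 Existence of accurate scores

**THEOREM 1 (Upper bound):** *Under A1 and A2, the system (3) has a solution. The scores (4) obtained from any solution have the following property. For all laws $g,q$ and all $j,k$, the inequality $q(w_k)\ge q(w_j)$ implies*

$$d(g,f_k)\le(1+6\log J)\,d(g,f_j)+6\log J\,\max_{s\le m}|q(u_s)-g(u_s)|.\tag{5}$$

The proof is in Appendix 8.2.

With $q=g$ the last term vanishes, so the whole ranking by expected score agrees with the ranking by distance up to the factor $1+6\log J$. When $q$ is a pilot estimate, it only has to estimate $m$ bounded expectations well. It need not be consistent for $d$.

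The scores also extend to a proper scoring rule. Pay a forecaster who reports $q$ the amount $w_j(X)$, where $j$ maximizes $q(w_j)$. Truthful reporting is optimal, and by (3) the report $f_j$ is paid $w_j(X)$.

### 4.2 The limit imposed by the axioms

**THEOREM 2 (Lower bound):** *There are absolute constants $c>0$ and $J_0$ with the following property. Let $d$ be the total variation, Kolmogorov or Wasserstein distance on $[0,1]$, and let $J\ge J_0$. There exist a finite set $S\subset[0,1]$ and $J$ distinct laws on $S$ such that, for every rule satisfying Order and Combination, there is a law $g$ on $S$ for which, under A3, almost surely*

$$d(g,f_{\hat\jmath_n})>c\log J\,\min_j d(g,f_j)\qquad\text{for all large }n.$$

The proof is in Appendix 8.5.

The two axioms are costly only in conjunction. The minimum distance estimate satisfies Order and has factor 3. Comparing each pair of models through its own distinguishing payoff satisfies Combination and also has factor 3, but may produce cycles. When both axioms are required, the best worst-case factor is of order $\log J$.

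Theorem 2 also explains why the scores must depend on the list. Suppose that a real-valued scoring rule, fixed in advance, had a factor $K$ for every pair of forecasts in one of these three distances. It would then have factor $K$ on every list, which is impossible.

### 4.3 The origin of the logarithm: heuristic approach

If (3) is infeasible, linear programming duality yields a flow on the set of models that conserves slightly perturbed versions of them. Informally, the map $j\mapsto f_j$ is then almost harmonic for a random walk. In a Euclidean norm this forces the distances between neighboring models to be, on average, at most twice the perturbations. In a general norm the ratio is controlled by the entropy that the walk can produce, which is at most $\log J$.

The planar function $x_1/|x|^2$ shows that this loss is real. It is harmonic away from the origin, but a unit shift changes it by about $|x|^{-2}$, and this sums to about $\log N$ over an $N\times N$ grid. Its translates are therefore far apart in $\ell_1$, although each is almost the average of its neighbors. The same effect underlies the classical failure of $L_1$ estimates for singular integrals and differential operators; compare Ornstein (1962).

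## 5 Finite sample performance

**THEOREM 3:** *Assume A1–A3, let $\alpha\in(0,1)$, and put $\Lambda=\log(J/\alpha)$.*

*(a) For the scores (4), with probability at least $1-\alpha$, every pair with $W_k\ge W_j$ satisfies*

$$d(g,f_k)\le(1+6\log J)\,d(g,f_j)+6\log J\sqrt{\Lambda/n}.$$

*(b) Let $d$ be total variation and $B=\int\max_jf_j$. There are bounded scores, depending only on the models, such that with probability at least $1-\alpha$, every pair with $W_k\ge W_j$ satisfies*

$$d(g,f_k)\le(1+24\log J)\,d(g,f_j)+4\sqrt{\frac{B\Lambda}{n}}+\frac{24\,\Lambda\log J}{n}.$$

The proof is in Appendix 8.3.

The number $B$ is bounded, however long the list, when the candidates come from a class with an integrable envelope. In that case, for $n\ge\Lambda\log^2J$, the sampling error in (b) has the same order $\sqrt{\Lambda/n}$ as in the usual bound for the minimum distance estimate. The extra logarithm then affects only the misspecification.

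Theorem 2 concerns one rule used at all sample sizes. The next result shows that retuning additive scores for each $n$ does not help, even when the misspecification is a point contamination.

**THEOREM 4:** *There are absolute constants $c,C_0>0$ such that the following holds for all large $N$. Let $J=N^2$ and $\varepsilon=C_0/J$, and let $d$ be total variation on $\mathbb T=(\mathbb Z/N\mathbb Z)^2$. There is a location family $f_\theta(x)=f(x-\theta)$, $\theta\in\mathbb T$, with $B\le3/2$, such that for every $n$ and every additive rule, some law $g=(1-\varepsilon)f_\theta+\varepsilon\delta_x$ gives, under A3,*

$$\Pr\{d(g,f_{\hat\jmath_n})\ge c\,\varepsilon\log J\}\ge1-e^{-n\varepsilon^2/8}.$$

The proof is in Appendix 8.6. Here the best model is within $\varepsilon$ of $g$, and the probability is close to one when $n$ is large compared with $J^2$.

## 6 Implications for asset allocation

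Consider any group of investors. Each has a utility $U(a,x)\in[0,1]$, which depends on the portfolio $a$ and the return $x$. Let $\mathcal U$ contain all the functions $U(a,\cdot)$. For long positions and increasing utilities, one may take $d$ to be the Kolmogorov distance without knowing the utilities.

Let $\mathcal F$ be any class of models, for instance several parametric families together with their mixtures. Suppose that each member of $\mathcal F$ is within $r$ of one of $f_1,\dots,f_J$. If $\hat a$ maximizes an investor's expected utility under the selected model, then (1) bounds her loss by $2d(g,f_{\hat\jmath_n})$. Theorem 3(a) therefore gives, under A1–A3 and with probability at least $1-\alpha$, for all investors at once,

$$\sup_a g(U(a,\cdot))-g(U(\hat a,\cdot))\le2(1+6\log J)\Big(\inf_{f\in\mathcal F}d(g,f)+r\Big)+12\log J\sqrt{\Lambda/n}.$$

If $\mathcal F$ has nets of size $O(r^{-p})$, the choice $r=1/n$ makes the factor $O(p\log n)$. A single additive criterion then chooses the family, its parameters and the combination weights.

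## 7 Conclusions

Ranking by aggregate similarity can be made reliable under arbitrary misspecification, for any class of uniformly bounded payoffs, provided that the similarity is designed for the finite list of candidates. The cost is a factor of order $\log J$. For three standard distances, the axioms of Order and Combination already force this cost in the worst case.

Some questions remain. I have not determined the leading constant, or whether $B$ can be removed from Theorem 3(b). The lower bounds use models that are close together, so a smaller factor may be possible for well separated lists. Finally, the lower bounds concern selection from the list, and do not cover mixtures formed after the ranking.

## 8 Appendix

### 8.1 Localization on directed networks

A *circulation* is a family of numbers $\lambda_{jk}\ge0$, indexed by the ordered pairs $j\ne k$ in $\{1,\dots,J\}$, such that $\sum_k\lambda_{jk}=\sum_k\lambda_{kj}$ for every $j$. Equivalently,

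$$\sum\lambda_{jk}F_j=\sum\lambda_{jk}F_k\qquad\text{for all }F\in\mathbb R^J.\tag{6}$$

Unmarked sums in Sections 8.1–8.3 run over ordered pairs. Let $Y$ be a finite-dimensional normed space. I say that vectors $z_j\in Y$ *balance* vectors $v_{jk}\in Y$ if

$$\sum\lambda_{jk}(\phi_j-\phi_k)(z_j+v_{jk})=0\qquad\text{for all }\phi\in\mathbb R^J.\tag{7}$$

**Lemma 1.** *Let $\lambda$ be a circulation.*

*(a) Every family $v$ is balanced by some $z$.*

*(b) If the norm is Euclidean and $z$ balances $v$, then $\sum\lambda_{jk}\|z_j-z_k\|^2\le4\sum\lambda_{jk}\|v_{jk}\|^2$.*

*(c) For any norm, if $z$ balances $v$ and the positive numbers $r_{jk}$ satisfy $\|v_{jk}\|\le r_{jk}$, then*

$$\sum\lambda_{jk}r_{jk}\|z_j-z_k\|\le\frac{16}{3}\log J\,\sum\lambda_{jk}r_{jk}^2 .$$

*Proof.* For real $\phi,z$, put $\mathcal E(\phi,z)=\sum\lambda_{jk}(\phi_j-\phi_k)z_j$. By (6),

$$\mathcal E(\phi,\phi)=\tfrac12\sum\lambda_{jk}(\phi_j-\phi_k)^2.\tag{8}$$

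If $\mathcal E(\phi,\cdot)=0$, then $\phi_j=\phi_k$ whenever $\lambda_{jk}>0$, and so $\sum\lambda_{jk}(\phi_j-\phi_k)v_{jk}=0$. This is the solvability condition for the linear system (7), coordinate by coordinate, and proves (a).

For (b), apply each orthonormal coordinate of (7) with $\phi$ equal to the same coordinate of $z$, and add. By (8),

$$\tfrac12\sum\lambda_{jk}\|z_j-z_k\|^2=-\sum\lambda_{jk}\langle z_j-z_k,v_{jk}\rangle.$$

The Cauchy-Schwarz inequality gives (b).

For (c), the hypothesis and the conclusion split over the connected components of the graph $\{\lambda_{jk}>0\}$, and isolated vertices can be dropped. A circulation is a sum of directed cycles, so each component is strongly connected. I may thus assume that the graph is strongly connected, with at most $J$ vertices. Rescale $\lambda$ so that $\sum\lambda_{jk}r_{jk}^2=1/2$. Then

$$\mu_j=\sum_k(\lambda_{jk}r_{jk}^2+\lambda_{kj}r_{kj}^2)$$

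is a strictly positive probability vector. Define

$$(L\phi)_j=\frac1{\mu_j}\sum_k\lambda_{jk}(\phi_k-\phi_j),\qquad(L^*\phi)_j=\frac1{\mu_j}\sum_k\lambda_{kj}(\phi_k-\phi_j).$$

By (6), these irreducible Markov generators are adjoint in $L^2(\mu)$ and have invariant law $\mu$. Put $p_t(j,i)=e^{tL}(j,i)/\mu_i$, so that

$$(e^{tL^*}F)_j=\sum_i\mu_i\,p_t(i,j)F_i.\tag{9}$$

Finally, let

$$A_t(i)=\sum_{j,k}\lambda_{jk}r_{jk}|p_t(j,i)-p_t(k,i)|,\qquad A_t^*(i)=\sum_{j,k}\lambda_{jk}r_{jk}|p_t(i,j)-p_t(i,k)|.$$

*Step 1: entropy.* I claim that

$$\int_0^\infty A_t(i)^2dt\le\frac43\log\frac1{\mu_i},\qquad\int_0^\infty A^*_t(i)^2dt\le\frac43\log\frac1{\mu_i}.\tag{10}$$

Fix $i$ and write $\phi_j=p_t(j,i)$. Then $\partial_t\phi=L\phi$, $\sum_j\mu_j\phi_j=1$, and $\phi>0$ for $t>0$. The entropy $H(t)=\sum_j\mu_j\phi_j\log\phi_j$ is continuous and nonnegative, and $H(0)=\log(1/\mu_i)$. Using (6),

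$$-H'(t)=\sum\lambda_{jk}(\phi_j-\phi_k)\log\phi_j=\sum\lambda_{jk}\Big(\phi_k\log\frac{\phi_k}{\phi_j}-\phi_k+\phi_j\Big).$$

For $a,b>0$, Taylor's formula and Jensen's inequality for the density $2(1-s)$ give

$$a\log\frac ab-a+b=(a-b)^2\int_0^1\frac{(1-s)\,ds}{b+s(a-b)}\ge\frac{3(a-b)^2}{2(a+2b)}\ge\frac{3(a-b)^2}{4(a+b)}.$$

The choice of $\mu$ makes $\sum\lambda_{jk}r_{jk}^2(\phi_j+\phi_k)=1$. Hence, by Cauchy-Schwarz,

$$A_t(i)^2\le\sum\lambda_{jk}\frac{(\phi_j-\phi_k)^2}{\phi_j+\phi_k}\le-\frac43H'(t).$$

Integration proves the first bound in (10). Reversing every edge preserves $\mu$ and exchanges $L$ with $L^*$, which proves the second.

*Step 2: smoothing $z$.* Let $Z_t=e^{tL^*}z$, so that $Z_t(i)=\sum_j\mu_jp_t(j,i)z_j$. With $\phi$ as in Step 1, equation (7) gives

$$Z_t'(i)=\sum\lambda_{jk}(\phi_k-\phi_j)z_j=\sum\lambda_{jk}(\phi_j-\phi_k)v_{jk}.$$

Thus $\|Z'_t(i)\|\le A_t(i)$. By irreducibility, $Z_t$ tends to a constant as $t\to\infty$. The derivative of $Z$ at time $2t$ equals $e^{tL^*}Z'_t$, so (9) yields

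$$z_j-z_k=-2\int_0^\infty\sum_i\mu_i\,[p_t(i,j)-p_t(i,k)]\,Z'_t(i)\,dt.$$

Take norms, multiply by $\lambda_{jk}r_{jk}$ and sum. By (10),

$$\sum\lambda_{jk}r_{jk}\|z_j-z_k\|\le2\sum_i\mu_i\int_0^\infty A_t^*(i)A_t(i)\,dt\le\frac83\sum_i\mu_i\log\frac1{\mu_i}\le\frac83\log J.$$

In view of the normalization of $\lambda$, this is (c). ∎

The next lemma connects scores with circulations. The duality is of the kind familiar from cyclical monotonicity (Rochet, 1987).

**Lemma 2.** *Let $z_j\in Y$, and let $K_{jk}\subset Y$ be nonempty compact convex sets. At least one of the following holds.*

*(i) There are affine functions $\ell_j$ on $Y$ with $\ell_j-\ell_k\ge1$ on $z_j+K_{jk}$ for all $j\ne k$.*

*(ii) There are a nonzero circulation $\lambda$ and vectors $v_{jk}\in K_{jk}$ that $z$ balances.*

*Proof.* Let $\mathbf e_j$ be the unit vectors of $\mathbb R^J$. Consider the compact set of all points $(\mathbf e_j-\mathbf e_k)\otimes(1,z_j+v)$ with $j\ne k$ and $v\in K_{jk}$. If its convex hull omits the origin, some linear functional is at least 1 on it. The $J$ components of this functional give (i).

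Otherwise, since each $K_{jk}$ is convex,

$$\sum\lambda_{jk}(\mathbf e_j-\mathbf e_k)\otimes(1,z_j+v_{jk})=0$$

for some probability vector $\lambda$ and some $v_{jk}\in K_{jk}$. The scalar component of this equation is (6), and its $Y$ component is (7). ∎

### 8.2 Proof of Theorem 1

Give $Y=\mathbb R^m$ the maximum norm. Let $K_{jk}$ be the closed ball about the origin of radius $r_{jk}=d_{jk}/(6\log J)$. By the choice of payoffs,

$$\|z_j-z_k\|_\infty\ge0.9\,d_{jk}=5.4\,r_{jk}\log J.$$

Since $5.4>16/3$, Lemma 1(c) excludes alternative (ii) of Lemma 2. Alternative (i), with $\ell_j(y)=b_j+\langle\beta_j,y\rangle$, is exactly (3).

Now take any solution of (3), any $j\neq k$, and put $y=(q(u_1),\dots,q(u_m))$. Then

$$q(w_j)-q(w_k)\ge1+\|\beta_j-\beta_k\|_1\,\big(r_{jk}-\|y-z_j\|_\infty\big).$$

If the left side is nonpositive, it follows that

$$r_{jk}<\|y-z_j\|_\infty\le d(g,f_j)+\max_s|q(u_s)-g(u_s)|.$$

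Together with $d(g,f_k)\le d(g,f_j)+d_{jk}$, this gives (5). The case $j=k$ is trivial. ∎

### 8.3 Proof of Theorem 3

(a) Let $q$ be the empirical law. By Hoeffding's inequality, $\max_s|q(u_s)-g(u_s)|\le\sqrt{\Lambda/n}$ except with probability at most $2me^{-2\Lambda}\le\alpha$. Apply (5).

(b) Let $\nu$ be the law with density $\max_jf_j/B$. The sets $\{f_j>f_k\}$ generate a finite partition of $\mathcal X$. Let $Y$ be the space of zero-sum vectors indexed by its nonempty cells $A$, with norm $\|y\|=\frac12\sum_A|y_A|$. The vectors $z_j=(f_j(A)-f_1(A))_A$ satisfy $\|z_j-z_k\|=d_{jk}$.

Let $Y_0\subset Y$ consist of the vectors that vanish on the $\nu$-null cells. Give it the Euclidean norm defined by $|y|^2=\sum_{\nu(A)>0}y_A^2/\nu(A)$, so that $\|y\|\le|y|/2$. Put

$$K_{jk}=\Big\{v'+v'':\ \|v'\|\le\frac{d_{jk}}{12\log J},\quad v''\in Y_0,\quad|v''|\le\frac{d_{jk}}2\Big\}.$$

Suppose that alternative (ii) of Lemma 2 holds, with $v_{jk}=v'_{jk}+v''_{jk}$, and let $E=\sum\lambda_{jk}d_{jk}^2>0$. By Lemma 1(a), some $Y_0$-valued $z''$ balances $v''$. Then $z'=z-z''$ balances $v'$. Parts (c) and (b) of Lemma 1 give, respectively,

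$$\sum\lambda_{jk}d_{jk}\|z'_j-z'_k\|\le\tfrac49E,$$

$$\sum\lambda_{jk}d_{jk}\|z''_j-z''_k\|\le\tfrac12\sqrt E\,\Big(\sum\lambda_{jk}|z''_j-z''_k|^2\Big)^{1/2}\le\tfrac12E.$$

Adding these yields $E\le\frac{17}{18}E$, a contradiction. So alternative (i) holds.

Each affine function $\ell_j$, evaluated at $(q(A)-f_1(A))_A$, has the form $q(w_j)$ with $w_j$ constant on cells. These are the scores. Fix $j\ne k$ and put $\xi=w_j-w_k$, $R=\max\xi-\min\xi$ and $\sigma^2=\mathrm{Var}_\nu\,\xi$. The numbers $R$ and $\sigma$ are the dual norms of $\xi$ on $Y$ and $Y_0$. Minimizing over $K_{jk}$ in (i) therefore gives

$$f_j(\xi)\ge1+d_{jk}\Big(\frac R{12\log J}+\frac\sigma2\Big).\tag{11}$$

Let $\varepsilon=d(g,f_j)$. Then $g(\xi)\ge f_j(\xi)-\varepsilon R$. Since $f_j\le B\nu$, also

$$\mathrm{Var}_g\,\xi\le g\big((\xi-\nu(\xi))^2\big)\le B\sigma^2+\varepsilon R^2.$$

Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Section 2.8) states that, with probability at least $1-e^{-t}$, the sample mean $\bar\xi$ satisfies

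$$\bar\xi\ge g(\xi)-\sqrt{2t\,\mathrm{Var}_g\,\xi/n}-Rt/(3n).$$

Using (11) and $\sqrt{2t\varepsilon/n}\le\varepsilon+t/(2n)$, this becomes

$$\bar\xi\ge1+R\Big(\frac{d_{jk}}{12\log J}-2\varepsilon-\frac tn\Big)+\sigma\Big(\frac{d_{jk}}2-\sqrt{\frac{2Bt}n}\Big).$$

With $t=2\Lambda$, this holds for all ordered pairs with probability at least $1-\alpha$. If $W_k\ge W_j$, then $\bar\xi\le0$, so one of the two brackets is negative. Hence

$$d_{jk}\le24\,\varepsilon\log J+24\,\Lambda(\log J)/n+4\sqrt{B\Lambda/n},$$

and the triangle inequality completes the proof. ∎

### 8.4 Two lemmas for the lower bounds

Let $\mathbb T=(\mathbb Z/N\mathbb Z)^2$. The letter $e$ ranges over the four unit steps $\pm e_1,\pm e_2$. For a function $h$ on $\mathbb T$, write $h_\theta=h(\cdot-\theta)$.

**Lemma 3.** *There are absolute constants $c_0,C_0>0$ such that, for all large $N$, there exist zero-sum functions $h,\eta$ on $\mathbb T$ with*

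$$|h|\le\tfrac12,\qquad\|\eta\|_1\le C_0,\qquad\|h_\theta-h_{\theta'}\|_1\ge c_0\log N\quad(\theta\ne\theta'),$$

*and with the following property. Put $v_{\theta,e_1}=-\eta_{\theta+e_1}$, and $v_{\theta,e}=0$ for $e\ne e_1$. Then all affine functions $\ell_\theta$ on $\mathbb R^{\mathbb T}$ satisfy*

$$\sum_{\theta,e}(\ell_\theta-\ell_{\theta+e})(h_\theta+v_{\theta,e})=0.\tag{12}$$

*Proof.* Fix a smooth radial function $\chi:\mathbb R^2\to[0,1]$ that equals 1 for $|x|\le1/5$ and 0 for $|x|\ge1/4$. Define

$$F(x)=\frac{x_1}{1+|x|^2},\qquad h(x)=F(x)\,\chi(x/N).$$

Then $|h|\le1/2$, and $h$ is odd in $x_1$. Its derivatives of order $i\le4$ are $O((1+|x|)^{-1-i})$, uniformly in $N$. Direct calculation gives $\Delta F=-8x_1/(1+|x|^2)^3$. By Taylor's formula, the discrete Laplacian $\Delta_1h(x)=\sum_e[h(x+e)-h(x)]$ therefore satisfies

$$|\Delta_1h(x)|\le C(1+|x|)^{-5}+CN^{-3}.$$

It vanishes for $|x|>N/4+1$. Hence $\sum_{x\in\mathbb Z^2}|x_1|\,|\Delta_1h(x)|=O(1)$.

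On $\mathbb Z^2$, set $\eta_0(x)=\sum_{s\le x_1}\Delta_1h(s,x_2)$. By oddness, $\eta_0(x)$ also equals $-\sum_{s>x_1}\Delta_1h(s,x_2)$. Using the first expression for $x_1<0$ and the second for $x_1\ge0$ gives

$$\|\eta_0\|_1\le\sum_x|x_1|\,|\Delta_1h(x)|=O(1).$$

Periodize $h$ and $\eta_0$ to obtain functions on $\mathbb T$, and subtract from $\eta_0$ its mean to obtain $\eta$. Both $h$ and $\eta$ have zero sum, $\|\eta\|_1=O(1)$, and

$$\sum_e(h_{\theta+e}-h_\theta)=\eta_\theta-\eta_{\theta+e_1}.$$

The constant terms of the $\ell_\theta$ cancel in (12). For their linear parts $\beta_\theta$, summation by parts gives

$$\sum_{\theta,e}\langle\beta_\theta-\beta_{\theta+e},h_\theta\rangle=\sum_\theta\langle\beta_\theta,\eta_{\theta+e_1}-\eta_\theta\rangle=\sum_\theta\langle\beta_\theta-\beta_{\theta+e_1},\eta_{\theta+e_1}\rangle,$$

which proves (12).

It remains to bound $\|h-h_\omega\|_1$ from below, for $\omega\ne0$ represented in $[-N/2,N/2]^2$.

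Suppose first that $|\omega|\le\sqrt N$. On the annulus $N^{3/4}\le|x|\le N/6$, the cutoff equals 1 at both $x$ and $x-\omega$. If $\varphi$ is the polar angle of $x$, then uniformly on this annulus

$$h(x)-h(x-\omega)=-\frac{\omega_1\cos2\varphi+\omega_2\sin2\varphi}{|x|^2}+o\Big(\frac{|\omega|}{|x|^2}\Big).$$

On a sector of angle $\pi/3$, the numerator is at least $|\omega|/2$. There the difference has absolute value at least $1/(4|x|^2)$. Summing over the lattice points of the annulus in this sector gives at least a constant multiple of $\log N$.

Suppose next that $|\omega|>\sqrt N$. The sum of $|h(x)|$ over $|x|\le N^{1/4}$ is at least a constant multiple of $N^{1/4}$. On the same disc $|h(x-\omega)|\le2/\sqrt N$, and these terms sum to $O(1)$. The bound follows again. ∎

The next lemma takes the place of an additive representation, which Order and Combination alone do not provide. Its incidence argument is akin to the one behind the theorem of Gilboa and Schmeidler (2003), and its decomposition into blocks is in the spirit of Gallai (1967).

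**Lemma 4.** *Let $V$ be a finite set with $|V|\ge2$. For $j\ne k$ in $V$, let $a_{jk}=-a_{kj}$ be nonzero linear forms on a finite-dimensional space. Suppose that:*

*(i) for distinct $j,k,l$, the forms $a_{jk},a_{kl},a_{lj}$ are never all positive at one point;*

*(ii) each cone $C_j=\{y:a_{jk}(y)>0\text{ for all }k\ne j\}$ is nonempty.*

*Then there are linear forms $\ell_j$, not all equal, such that $\ell_j\ge\ell_k$ on $C_j$ for all $j,k$.*

*Proof.* Normalize the forms to have unit length. By (i) and the separation theorem, the three forms of each cycle satisfy a nontrivial linear relation with nonnegative coefficients. By (ii), $a_{jl}\ne-a_{kl}$. This gives the following rule for distinct $j,k,l$.

**(R)** Either $a_{jl}=a_{kl}$, or these two forms are linearly independent and $a_{jk}=\alpha a_{jl}-\beta a_{kl}$ with $\alpha,\beta\ge0$.

Given a linear space $\Pi$ of forms, join $j$ and $k$ when $a_{jk}\notin\Pi$, and call the connected components *$\Pi$-blocks*. By (R),

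$$a_{jl},a_{kl}\in\Pi\ \text{ and }\ a_{jk}\notin\Pi\quad\Longrightarrow\quad a_{jl}=a_{kl}.\tag{13}$$

So the form between two indices in different blocks depends only on the blocks.

Call $V$ *flat* if it has at least two $\Pi$-blocks for some $\Pi$ of dimension at most 2. Call it *solid* if there are forms $\ell_j$, with affine span of dimension at least 3, such that each $\ell_j-\ell_k$ is a nonnegative multiple of $a_{jk}$. I show by induction that $V$ is flat or solid. A set of two elements is flat. Suppose that the claim holds for $V$, and add an index $p$.

*Case 1: $V$ is solid.* Consider the lines $L_j=\ell_j+\mathbb Ra_{jp}$ for $j\in V$. By (R), any two are coplanar, so they meet in projective space. They do not all lie in a plane. Pairwise intersecting lines that are not coplanar have a common point.

If this point is at infinity, all the $a_{jp}$ lie in a one-dimensional space, for which $\{p\}$ is a block. Then $V\cup\{p\}$ is flat.

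Otherwise, call the point $\ell_p$ and write $\ell_j-\ell_p=t_ja_{jp}$. If $t_j\ne0$, choose $k$ with $\ell_k\notin L_j$. Then $a_{jp}$ and $a_{kp}$ are independent, and $t_ja_{jp}-t_ka_{kp}$ is a positive multiple of $a_{jk}$. Rule (R) gives $t_j\ge0$. Hence $V\cup\{p\}$ is solid.

*Case 2: $V$ is flat.* Choose $\Pi$ of least dimension among the spaces with at least two blocks. Call $j\in V$ *outer* if $a_{jp}\notin\Pi$. A block with no outer index remains a block of $V\cup\{p\}$, which is then flat. So assume that every block has an outer index.

If $j$ and $k$ are outer and in different blocks, (R) shows that $a_{jp}$ and $a_{kp}$ are positively proportional modulo $\Pi$. There are at least two blocks, so the same holds for any two outer indices. In particular, if $\dim\Pi=1$, the forms $a_{jp}$, $j\in V$, span at most two dimensions, and $V\cup\{p\}$ is flat.

Let $\dim\Pi=2$. Suppose that some $k$ is not outer. Then (13) gives $a_{jk}=a_{pk}$ for every outer $j$ outside the block of $k$. All forms between that block and the others then lie in $\mathbb Ra_{pk}$, contrary to the minimality of $\Pi$. So every index is outer.

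Choose positive multiples $\ell_j$ of the $a_{jp}$ that are all congruent modulo $\Pi$, and put $\ell_p=0$. By (R), $\ell_j-\ell_k$ is a nonnegative multiple of $a_{jk}$ when $j,k$ are in different blocks. If the points $\ell_j$, $j\in V$, are collinear, the $a_{jp}$ span at most two dimensions, and $V\cup\{p\}$ is flat.

If they are not collinear, then $\ell$ is constant on each block. To see this, suppose that $\ell_j\ne\ell_k$ for two indices of a block $M$. For each $l\in V\setminus M$, the line $\ell_l+\mathbb Ra_{jl}$ contains all the points $\ell_i$ with $i\in M$, so it is the line through $\ell_j$ and $\ell_k$. All the points would then be collinear.

Thus every difference $\ell_j-\ell_k$ is a nonnegative multiple of $a_{jk}$. The $\ell_j$, $j\in V$, span an affine plane that omits $\ell_p=0$. Hence $V\cup\{p\}$ is solid, and the induction is complete.

If $V$ is solid, its forms $\ell_j$ prove the lemma. Suppose that $V$ is flat. For each block $M$, let

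$$D_M=\{y:a_{jk}(y)\ge0\text{ for all }j\in M,\ k\notin M\}.$$

This cone contains $C_j$ for each $j\in M$. The cones $D_M$ have nonempty, disjoint interiors. They cover the space, because by (i) a generic point orders the blocks transitively.

There is a convex, nonlinear function $\Phi$ that is linear on each $D_M$. If some $D_M$ is a half-space $\{a\ge0\}$, take $\Phi=\max(a,0)$. Otherwise the cones are the preimages, under one linear map, of sectors of angle less than $\pi$ that tile a plane. The unit vectors on the boundary rays are the vertices of a convex polygon with the origin in its interior. Take for $\Phi$ the gauge of this polygon, composed with the linear map.

For $j\in M$, let $\ell_j$ be the linear form that equals $\Phi$ on $D_M$. By convexity, every $\ell_k$ is at most $\Phi$ everywhere. Hence $\ell_j\ge\ell_k$ on $C_j$. The forms are not all equal, since $\Phi$ is not linear. ∎

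### 8.5 Proof of Theorem 2

*The models.* Let $N=\lfloor\sqrt J\rfloor$, and take $h$ and $v$ from Lemma 3. For an integer $Q$, let $S=\{i/(2Q):1\le i\le2Q\}$. Let $Y$ be the space of signed measures on $S$ with total mass zero, with the norm induced by $d$. The measure

$$\sum_{i=1}^Qy_i\big(\delta_{(2i-1)/(2Q)}-\delta_{2i/(2Q)}\big)$$

has total variation norm $\|y\|_1$, Wasserstein norm $\|y\|_1/(2Q)$ and Kolmogorov norm $\|y\|_\infty$. Moreover, the $\ell_1$ norm of a vector is the largest of its inner products with sign vectors. So in each of the three cases, for a suitable $Q$, there is a linear isometry $I$ from $\ell_1(\mathbb T)$ into $Y$.

Put $z_\theta=Ih_\theta$. Add $J-N^2$ further vectors so that all $J$ vectors $z_j$ are at mutual distance at least $c_0\log N$. Let $q_0$ be the uniform law on $S$, and put $\rho=C_0+1$. The models are $f_j=q_0+\tau z_j$. Here $\tau>0$ is small enough that $q_0+\tau y$ is a law whenever $\|y-z_j\|\le\rho$ for some $j$.

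Call a case-based rule *stable* if, for every $j$, each law $g$ with $d(g,f_j)<\tau\rho$ is a limit of empirical laws of databases at which $j$ is selected. I claim that no stable rule exists when $\tau$ is small enough. Suppose, to the contrary, that there is one for each $\tau$ in a sequence tending to zero.

*Separating forms.* Fix such a $\tau$ and its rule. Break all ties by index, so that each database yields a strict linear order. By Combination, the databases that put $j$ above $k$ are closed under pooling, and so are those that put $k$ above $j$. Both classes are nonempty, by stability.

The convex hulls of their empirical laws are disjoint. Indeed, if they met, they would meet with rational weights, because empirical laws have rational entries. Clearing denominators would then produce one database belonging to both classes.

Separating the two hulls gives unit linear forms $a^\tau_{jk}=-a^\tau_{kj}$ on $\mathbb R\oplus Y$ with the following property: if a database with empirical law $q_0+\tau y$ puts $j$ above $k$, then $a^\tau_{jk}(1,y)\ge0$. Consequently, $a^\tau_{jk}(1,y)>0$ forces $j$ above $k$. Pass to a subsequence along which these forms converge to unit forms $a_{jk}$.

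*The hypotheses of Lemma 4.* Suppose that $a_{jk},a_{kl},a_{lj}$ are all positive at $(s,y)$. After perturbing and rescaling the point, and if necessary negating it and reversing the cycle, I may assume that $s=1$. For small $\tau$, the measure $q_0+\tau y$ is a strictly positive law. The three forms $a^\tau$ are positive there, and hence also at a nearby law with rational entries. A database with that empirical law violates transitivity. So (i) holds.

By stability, $a_{jk}(1,y)\ge0$ whenever $\|y-z_j\|<\rho$. An affine function that is nonnegative on an open ball, and is not identically zero, is positive on that ball. Therefore $(1,y)\in C_j$ for all such $y$, and (ii) holds.

*Contradiction.* Apply Lemma 4 to the indices in $\mathbb T$. It gives affine functions $\ell_\theta$ on $Y$, not all equal, with $\ell_\theta\ge\ell_{\theta+e}$ on the open ball of radius $\rho$ about $z_\theta$. The point $I(h_\theta+v_{\theta,e})$ lies in this ball. Hence every term of (12), applied to the functions $\ell_\theta\circ I$, is nonnegative, and so every term is zero.

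Each $\ell_\theta-\ell_{\theta+e}$ thus vanishes at a point of an open ball on which it is nonnegative, and so vanishes identically. Since $\mathbb T$ is connected, all the $\ell_\theta$ are equal. This contradiction proves the claim.

*Conclusion.* Fix a $\tau$ for which no rule is stable. For any rule, there are then an index $j$ and a law $g$ with $d(g,f_j)<\tau\rho$, such that $j$ is never selected when the empirical law is sufficiently near $g$. By the strong law of large numbers, almost surely $\hat\jmath_n\ne j$ for all large $n$. For these $n$,

$$d(g,f_{\hat\jmath_n})\ge\tau(c_0\log N-\rho)\ge c\,\tau\rho\log J>c\log J\,\min_kd(g,f_k),$$

provided that $c$ is a small enough absolute constant and $J$ is large. ∎

### 8.6 Proof of Theorem 4

Take $h$, $\eta$ and $C_0$ from Lemma 3, and put $f_\theta=(1+h_\theta)/J$. Then $B\le3/2$, and distinct models are at distance at least $c_0\log J/(4J)$. If $d(g,f_\theta)\le\varepsilon$, every other model is therefore at distance at least $c\,\varepsilon\log J$ from $g$, for large $N$. It suffices to find $\theta$ and $x$ such that, under the stated $g$, the model $\theta$ is selected with probability at most $e^{-n\varepsilon^2/8}$.

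Let $w_\theta$ be the scores. Put $\xi_{\theta,e}=w_\theta-w_{\theta+e}$ and $R_{\theta,e}=\max\xi_{\theta,e}-\min\xi_{\theta,e}$. If some $R_{\theta,e}$ is zero, one of the two models concerned is never selected, and there is nothing more to prove. Assume that all are positive.

Apply (12) with $\ell_\theta(y)=J^{-1}\sum_xw_\theta(x)(1+y(x))$. Since $\eta$ has zero sum and $R_{\theta,e_1}=R_{\theta+e_1,-e_1}$,

$$\sum_{\theta,e}f_\theta(\xi_{\theta,e})=\frac1J\sum_\theta\langle\xi_{\theta,e_1},\eta_{\theta+e_1}\rangle\le\frac\varepsilon2\sum_\theta R_{\theta,e_1}\le\frac\varepsilon4\sum_{\theta,e}R_{\theta,e}.$$

Pairing each step with its reverse gives $\sum_{\theta,e}\min\xi_{\theta,e}=-\frac12\sum_{\theta,e}R_{\theta,e}$. Let $g_{\theta,e}=(1-\varepsilon)f_\theta+\varepsilon\delta_x$, where $x$ minimizes $\xi_{\theta,e}$. Then

$$\sum_{\theta,e}g_{\theta,e}(\xi_{\theta,e})\le-\frac\varepsilon4\sum_{\theta,e}R_{\theta,e}.$$

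So $g_{\theta,e}(\xi_{\theta,e})\le-\varepsilon R_{\theta,e}/4$ for some $(\theta,e)$. Under this law, Hoeffding's inequality gives

$$\Pr\{\hat\jmath_n=\theta\}\le\Pr\{W_\theta\ge W_{\theta+e}\}\le e^{-n\varepsilon^2/8}.\qquad∎$$

## References

[1] Boucheron S., G. Lugosi and P. Massart; *Concentration Inequalities*, Oxford University Press, 2013.

[2] Bousquet O., D. Kane and S. Moran; The Optimal Approximation Factor in Density Estimation, *Conference on Learning Theory*, 2019, arXiv:1902.05876.

[3] D'Amico S.; Density Estimation and Combination under Model Ambiguity via a Pilot Nonparametric Estimate: an Application to Stock Returns, manuscript, Columbia University, 2003.

[4] Devroye L. and G. Lugosi; *Combinatorial Methods in Density Estimation*, Springer, 2001.

[5] Diebold F.X., T.A. Gunther and A.S. Tay; Evaluating Density Forecasts with Applications to Financial Risk Management, *International Economic Review* 39, 863–883, 1998.

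[6] Fissler T. and J.F. Ziegel; Order-Sensitivity and Equivariance of Scoring Functions, *Electronic Journal of Statistics* 13, 1166–1211, 2019.

[7] Friedman D.; Effective Scoring Rules for Probabilistic Forecasts, *Management Science* 29, 447–454, 1983.

[8] Gallai T.; Transitiv orientierbare Graphen, *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 25–66, 1967.

[9] Gilboa I. and D. Schmeidler; Inductive Inference: An Axiomatic Approach, *Econometrica* 71, 1–26, 2003.

[10] Gopi S., G. Kamath, J. Kulkarni, A. Nikolov, Z.S. Wu and H. Zhang; Locally Private Hypothesis Selection, *Conference on Learning Theory*, 2020, arXiv:2002.09465.

[11] Gurel-Gurevich O., A. Nachmias and S. Sachdeva; A Tight Bound on Localization of Electrical Flows, preprint, 2026.

[12] Huber P.J.; Robust Estimation of a Location Parameter, *Annals of Mathematical Statistics* 35, 73–101, 1964.

[13] Kamath G., A.F. Pour, M. Regehr and D.P. Woodruff; Query-Efficient Locally Private Hypothesis Selection via the Scheffe Graph, 2025, arXiv:2509.16180.

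[14] Maronna R.A.; Robust M-Estimators of Multivariate Location and Scatter, *Annals of Statistics* 4, 51–67, 1976.

[15] Nau R.F.; Should Scoring Rules Be "Effective"?, *Management Science* 31, 527–535, 1985.

[16] Ornstein D.; A Non-Inequality for Differential Operators in the $L_1$ Norm, *Archive for Rational Mechanics and Analysis* 11, 40–49, 1962.

[17] Rochet J.-C.; A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context, *Journal of Mathematical Economics* 16, 191–200, 1987.

[18] Schild A., S. Rao and N. Srivastava; Localization of Electrical Flows, *ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[19] Yatracos Y.G.; Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy, *Annals of Statistics* 13, 768–774, 1985.
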